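# LAGRANGIAN STRONG DUALITY FOR MULTIOBJECTIVE FRACTIONAL MINIMAX PROBLEMS IS UNDECIDABLE OVER EVERY PROPER CONE OTHER THAN AN ORTHANT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider minimax programs on polytopes whose objectives are ratios of biaffine functions, ordered by a closed convex pointed cone with interior. The Lagrangian dual has one probability measure for each inequality defining the cone, and this measure depends continuously on the inequality. If the cone is an orthant, strong duality holds at every efficient solution. For every other cone, there is a fixed objective in four decision variables for which no algorithm can decide, from the rational polytope of the maximizing variable, whether strong duality holds at a prescribed efficient solution. For the symmetric pair obtained by weighting the objectives, vanishing of the Lagrangian gap is undecidable already for one ratio plus an affine function. Multipliers with $N$ atoms approach the Lagrangian bound at an explicit rate, but the $N$ needed to close the gap has no computable bound.

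**Keywords:** Symmetric Duality, Fractional Programs, Minimax Programs, Ordering Cones, Duality Gap, Undecidability.

**MSC:** 90C29, 90C32, 90C46, 90C47, 03D35.

## 1. INTRODUCTION

Symmetric duality seeks nonlinear programs that behave like linear ones. The primal and the dual should have the same form, and an optimal solution of one should be certified by a solution of the other.

Dorn [6] obtained such pairs for quadratic programs, and Dantzig et al. [5] for convex-concave kernels. Bazaraa and Goode [1] allowed cone constraints. Chandra et al. [3] treated a ratio of two kernels, whose bilinear case goes back to von Neumann [15], and Weir [22] treated several ratios. Dubey and Gupta [8] added higher order terms and support functions.

Kaur and Sharma [11] proposed ordering the vector of ratios by a general convex cone $K$. Their weak duality proof multiplies a vector of $K$ coordinatewise by the denominators and needs the product to stay in $K$. Only orthants are invariant under all such multiplications. This raises two questions. For which data does strong duality hold over the other cones? And how many additional dual parameters, which are introduced in this literature to tighten the bounds, are needed to make a bound exact?

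The natural parameters of a minimax program are convex combinations of its scenarios. In the convex case, one more scenario than the number of variables suffices (Schmitendorf [18]). For polynomial kernels, a number depending on the degree and the dimension gives the full Lagrangian bound (Dresher et al. [7], Stein et al. [19]). Gross [10] found a rational kernel whose only optimal mixture is the Cantor distribution. Matsui [13] proved that optimizing a sum of two linear ratios is NP-hard, and Bolte et al. [2] proved that polynomial bilevel programming is $\Sigma_2^p$-hard. Both of these problems are nevertheless decidable.

In this paper we show that neither question has an algorithmic answer for the Lagrangian duals of Section 3, even when all numerators and denominators are biaffine. Strong duality always holds for orthants (Theorem 8), and it is undecidable for every other closed convex pointed cone with interior (Theorem 14). For the weighted symmetric pair, it is undecidable for two ratios in three decision variables, for six ratios in one variable, and for one ratio plus an affine function in six variables (Theorem 12). Consequently, no collection of algorithmically verifiable sufficient conditions, such as verifiable forms of generalized convexity, covers all the programs in these classes for which strong duality holds.

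Several ingredients have earlier sources. The use of a rational kernel to impose infinitely many moment identities is an idea of Gross [10]. The simulation of machines by piecewise affine maps is classical [12], and counter machines have been used for multiplayer dynamic games in [21]. Forcing a point onto selected faces by one convex function is in the spirit of [13].

## 2. PRELIMINARIES AND DEFINITIONS

Throughout, $K\subseteq\mathbb R^k$ is a *proper* cone, that is, closed, convex, pointed and with non-empty interior. It is an *orthant* if it is a product of $k$ half-lines $\pm\mathbb R_+$. Its positive polar cone $K^*$ is also proper.

We fix a compact set $B\subseteq\{b:\sum_i|b_i|=1\}$ that generates $K^*$ as a convex cone. Thus
$$K=\{z: b^Tz\geq0\ \ \forall\, b\in B\}.$$
For polyhedral $K$, one may take the finite set of facet normals. We write $\|\cdot\|$ for the maximum norm, so $|b^Tz|\le\|z\|$ for $b\in B$.

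**Definition 1.** *A feasible solution of a $K$-minimization problem, with objective value $\bar l$, is efficient if no feasible value $l$ satisfies $\bar l-l\in K\setminus\{0\}$. It is weak efficient if none satisfies $\bar l-l\in\operatorname{int}K$.*

**Definition 2.** *A function of $(x,y)$ is biaffine if it is affine in each argument separately. A ratio on $X\times Y$ is a quotient $f/g$ of biaffine functions with $g>0$ on $X\times Y$.*

Polytopes are non-empty and compact, and rational polytopes are given by their vertices. For $1\le N\le\infty$, let $\mathcal P_N(Y)$ be the set of Borel probability measures on $Y$ supported on at most $N$ points, with no restriction when $N=\infty$. These sets are weakly compact. The image of a measure $\varphi$ under a map $p$ is $p_*\varphi$, and $\delta_y$ is the unit mass at $y$.

**Definition 3.** *An arc is a rational segment or point $\Gamma\subseteq[0,1]^2$ on which the second coordinate $q$ is an affine function of the first coordinate $p$, together with a label $c\in\{-1,0,1\}$. A circulation on a finite system of arcs is a nonzero finite nonnegative measure $\varphi$ on their disjoint union such that*
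$$p_*\varphi=q_*\varphi,\qquad p_*(c\varphi)=0. \tag{1}$$

We think of a point $(p,q)$ of an arc as a move from $p$ to $q$. The first equation says that mass is conserved. The second says that positive and negative arcs carry equal mass out of every set.

**Definition 4.** *A two-counter machine is a finite list of instructions acting on two nonnegative integers, which we call counter 2 and counter 3. Each instruction is one of the following:*

- *an increment: add one to counter $j$ and go to instruction $i'$;*
- *a test: if counter $j$ is positive, subtract one and go to $i'$, and otherwise go to $i''$;*
- *accept, or reject.*

We use the following standard facts.

**(F1)** There are disjoint recursively enumerable sets $\mathcal A,\mathcal R\subseteq\mathbb N$, each many-one complete, such that no decidable set contains $\mathcal A$ and avoids $\mathcal R$ [17]. There is a two-counter machine $U$ which, started with counters $(2^n,0)$, accepts if $n\in\mathcal A$, rejects if $n\in\mathcal R$, and otherwise runs forever [14]. We fix such a machine.

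**(F2)** First order statements about the ordered field of real numbers are decidable [20].

**(F3)** A zero-sum game with a continuous kernel on compact metric spaces has a value and optimal strategies in probability measures [9].

**(F4)** A finite signed measure on a compact subset of $[0,\infty)$ is zero if all its even moments, including its total mass, are zero. This follows from the Weierstrass approximation theorem.

## 3. SYMMETRIC PROGRAMS OF ORDER N AND CONE ORDERED PROGRAMS

Let $X\subseteq\mathbb R^{n_1}$ and $Y\subseteq\mathbb R^{n_2}$ be polytopes, and let $L=(f_1/g_1,\dots,f_k/g_k)$ be a vector of ratios. For a weight $\lambda\in K^*\setminus\{0\}$, put $G=\lambda^TL$. The symmetric pair of order $N$ is the following.

**Primal (SP$_N$)**
$$\text{Min}\ \ l\quad\text{subject to}\quad \int G(x,y)\,d\mu(x)\le l\ \ \forall\,y\in Y,\qquad \mu\in\mathcal P_N(X).$$

**Dual (SD$_N$)**
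$$\text{Max}\ \ m\quad\text{subject to}\quad \int G(x,y)\,d\nu(y)\ge m\ \ \forall\,x\in X,\qquad \nu\in\mathcal P_N(Y).$$

Exchanging the two variables and changing the sign of $G$ exchanges the programs. Their optimal values are attained and are denoted by $\alpha_N$ and $\beta_N$. We use the same notation for any continuous kernel on compact metric spaces. In particular, (SP$_1$) is the deterministic program $\min_x\max_yG(x,y)$, and (SD$_\infty$) is its ordinary Lagrangian dual.

If no weight is fixed, we have the cone ordered minimax program and its vector Lagrangian dual.

**Primal (VP)**
$$K\text{-Min}\ \ l\quad\text{subject to}\quad l-L(x,y)\in K\ \ \forall\,y\in Y,\qquad x\in X.$$

**Dual (VD)**
$$K\text{-Max}\ \ m\quad\text{subject to}\quad \max_{b\in B}\int b^T\big(L(x,y)-m\big)\,d\nu_b(y)\ge0\ \ \forall\,x\in X,$$
where $b\mapsto\nu_b$ is a weakly continuous map from $B$ to $\mathcal P_\infty(Y)$.

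Continuity is no restriction when $B$ is finite. The maximizing $b$ may depend on $x$, so (VD) can also certify efficient values that are not supported by a hyperplane.

**Definition 5.** *An exact multiplier for $G$ is a measure $\nu\in\mathcal P_\infty(Y)$ such that $\int G(x,y)\,d\nu(y)\ge\alpha_1$ for all $x\in X$. Strong duality holds at a feasible solution $(\bar x,\bar l)$ of (VP) if (VD) has a feasible solution with $m=\bar l$.*

An exact multiplier in $\mathcal P_N(Y)$ exists if and only if $\beta_N=\alpha_1$.

**Special Cases.**

1. If $G$ is a single ratio, then $\alpha_1=\beta_1$ by von Neumann's theorem [15].
2. Consider the higher order dual of [11] without support functions, at a point with $v\in Y$. Its convexity hypotheses, assumed for all $x\in X$, give $\sum_i\lambda_i(f_i-m_ig_i)(x,v)\ge0$ on $X$. This is inequality (13) of that paper. For $K=\mathbb R^k_+$, it implies that $m$ is feasible for (VD) with $\nu_b\equiv\delta_v$. Thus these duals use one atom, whatever their approximating functions are.
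3. Adding a constant vector to $L$ only translates the feasible values. Hence all our results remain true if the numerators are required to be nonnegative, as in [11].

## 4. DUALITY RESULTS

The results of this section use classical arguments. They show what can be achieved, and hence where the later results are sharp.

**Theorem 6 (Weak Duality Theorem).** *For all orders $N,N'$, we have $\beta_N\le\alpha_{N'}$. If $l$ and $m$ are feasible values of (VP) and (VD), then $m-l\notin\operatorname{int}K$.*

*Proof.* For the first statement, $m\le\iint G\,d\mu\,d\nu\le l$. For the second, let $(x,l)$ be feasible and suppose that $m-l\in\operatorname{int}K$. Then $b^T(L(x,y)-m)\le b^T(l-m)<0$ for all $b\in B$ and $y\in Y$. This contradicts the constraint of (VD). □

**Theorem 7 (Strong Duality in the Limit).** *We have $\alpha_\infty=\beta_\infty$. Put*
$$C=\sum_i|\lambda_i|\max|L_i|,\qquad \theta=\max_i\Big(1-\frac{\min g_i}{\max g_i}\Big)<1 .$$
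*Then, for every integer $d\ge1$,*
$$\beta_\infty-\beta_N\le2C\theta^d\ \text{ if }N>\binom{n_1+d}{d},\qquad \alpha_N-\alpha_\infty\le2C\theta^d\ \text{ if }N>\binom{n_2+d}{d}.$$
*For rational data, the gap $\alpha_1-\beta_\infty$ can be computed to any prescribed accuracy.*

*Proof.* The equality is (F3). With $\gamma_i=\max g_i$,
$$\frac{f_i}{g_i}=\frac{f_i}{\gamma_i}\sum_{j=0}^{d-1}\Big(1-\frac{g_i}{\gamma_i}\Big)^j+\frac{f_i}{g_i}\Big(1-\frac{g_i}{\gamma_i}\Big)^d .$$
So $G$ is within $C\theta^d$ of a polynomial of degree at most $d$ in $x$. Its $\binom{n_1+d}{d}$ coefficients are continuous functions of $y$. By Carathéodory's theorem, some measure in $\mathcal P_N(Y)$ gives them the same integrals as an optimal measure of (SD$_\infty$). This proves the first estimate, and the second follows by symmetry. Finally, $\alpha_1$ and each $\beta_N$ with $N$ finite are computable by (F2). □

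For a polynomial kernel there is no remainder term, so $\beta_N=\beta_\infty$ for an explicit $N$, as in [7]. In that case (F2) decides whether the gap vanishes.

The next theorem follows the parametric approach of generalized fractional programming [4].

**Theorem 8 (Strong Duality Theorem for Orthants).** *If $K$ is an orthant, strong duality holds at every weak efficient solution $(\bar x,\bar l)$ of (VP), and each $\nu_b$ can be taken to have one atom.*

*Proof.* After changing the signs of some numerators, we may assume that $K=\mathbb R^k_+$. Put $h_i=f_i-\bar l_ig_i$.

Suppose that some $x$ satisfies $h_i(x,y)<0$ for all $i$ and all vertices $y$ of $Y$. Then $\max_{y\in Y}L_i(x,y)<\bar l_i$ for all $i$, contrary to weak efficiency. So no such $x$ exists. The minimax theorem for matrix games then gives a probability vector $(\pi_{iy})$, indexed by objectives and vertices, with $\sum_{i,y}\pi_{iy}h_i(x,y)\ge0$ on $X$.

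Let $\pi_i=\sum_y\pi_{iy}$ and $y^i=\sum_y\pi_{iy}\,y/\pi_i$, choosing $y^i\in Y$ arbitrarily if $\pi_i=0$. Then $\sum_i\pi_ih_i(x,y^i)\ge0$ on $X$. Hence every $x$ satisfies $L_i(x,y^i)\ge\bar l_i$ for some $i$. Since $B$ contains the unit coordinate vectors, the unit masses $\nu_b$ at the points $\sum_ib_iy^i$ are feasible for (VD) with $m=\bar l$. □

## 5. UNDECIDABILITY FOR THE SYMMETRIC PAIR

We first encode the machine $U$ by circulations. We then identify circulations with exact multipliers.

**Lemma 9.** *From $n$ one can compute a system of arcs with the following properties. The number of arcs does not depend on $n$, and the system contains two "idle" arcs, namely the points $(0,\frac12)$ and $(1,\frac12)$ with label $0$.*

*(i) A circulation exists if and only if $n\notin\mathcal R$.*

*(ii) If $U$ accepts $n$ after $T$ steps, there is a finitely supported circulation, and every circulation has more than $T$ atoms.*

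*Proof.* **Construction.** The *states* are:

- the instructions of $U$;
- two *forks* $F_i,F_i'$ for each test $i$;
- three *verifiers* $V_I$, where $\emptyset\ne I\subseteq\{2,3\}$.

A *configuration* is a pair $(i,u)$, where $i$ is a state and $u\in[0,1]$. Number the states $1,\dots,Q$ and identify $(i,u)$ with the point $(2i+u)/(2Q+2)$ of $(0,1)$. Counter values $m_2,m_3$ are represented by $u=2^{-m_2}3^{-m_3}$. Let $s_0$ be the initial configuration of $U$ on input $n$.

Besides the idle arcs, we take the following positive and negative arcs, with labels $+1$ and $-1$. The variable $u$ ranges over $[0,1]$ unless it is restricted.

1. An increment $i$ has the positive arc $(i,u)\to(i',u/j)$.
2. A test $i$ has the positive arcs $(i,u)\to(F_i,ju)$ for $u\le1/j$, and $(i,u)\to(F_i',u)$.
3. The configuration $(F_i,u)$ has a positive arc to $(i',u)$ and a negative arc to $(V_{\{2,3\}},u)$.
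4. The configuration $(F'_i,u)$ has a positive arc to $(i'',u)$ and a negative arc to $(V_{\{5-j\}},u)$, where $j$ is the tested counter.
5. A verifier has the positive arcs $(V_I,u)\to(V_I,ju)$ for $j\in I$ and $u\le1/j$, and the positive arc $(V_I,1)\to s_0$.
6. An accepting instruction has the positive arc $(i,u)\to s_0$. A rejecting instruction has no positive arc.
7. Every state $i$ that is not a fork has the negative arc $(i,u)\to s_0$.

Call a set $S$ of configurations *safe* if $s_0\in S$ and every element of $S$ has both a positive and a negative successor in $S$.

**The atoms of a circulation form a safe set.** Let $\varphi$ be a circulation and put $\pi=p_*\varphi=q_*\varphi$. No arc ends at $0$ or $1$, so the idle arcs carry no mass. By (1), the positive arcs and the negative arcs each carry the outflow $\pi/2$.

Every arc that leaves a fork ends at a state that is not a fork. Hence the states that are not forks have positive total mass. Half of this mass moves to $s_0$ by rule 7, so $s_0$ is an atom of $\pi$.

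Now let $s$ be any atom of $\pi$. Only finitely many moves start at $s$, so a positive move and a negative move from $s$ are atoms of $\varphi$. Their endpoints are atoms of $\pi$. Thus the atoms of $\pi$ form a safe set.

**A countable safe set gives a circulation.** For each element of $S$, choose one positive and one negative move into $S$. Consider the Markov chain that takes each of them with probability $\frac12$. From any configuration, it reaches $s_0$ within two steps with probability at least $\frac12$. Therefore an excursion from $s_0$ back to $s_0$ has finite expected length.

Give each move a mass equal to the expected number of times it is used in one excursion. In an excursion, every configuration is entered as often as it is left, and the two signs are equally likely at each departure. So (1) holds. The support is finite if $S$ is finite.

**Every safe set contains the run of $U$.** Suppose that $(V_I,u)\in S$ with $u>0$, and follow positive moves inside $S$. The second coordinate cannot be multiplied indefinitely while remaining at most $1$, so it must reach $1$. Hence $1/u$ is a product of primes from $I$, possibly the empty product.

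We now use induction along the run, which begins at $s_0\in S$. An increment has only one positive successor, and it is the correct one. At a test of counter $j$, the set $S$ contains $(F_i,ju)$ or $(F_i',u)$.

- In the first case $(V_{\{2,3\}},ju)\in S$. So counter $j$ is positive, and $(i',ju)\in S$ is the correct next configuration.
- In the second case $(V_{\{5-j\}},u)\in S$. So counter $j$ is zero, and $(i'',u)\in S$ is the correct next configuration.

**Conclusion.** A rejecting configuration has no positive successor. Hence there is no safe set, and no circulation, when $n\in\mathcal R$.

If $n\notin\mathcal R$, take the configurations of the run, the correct fork at each test, and a finite verification chain from each of these forks. They form a countable safe set, which is finite if $U$ accepts.

An accepting run of $T$ steps has $T+1$ distinct configurations. In every circulation, each of them is the starting point of an atom. □

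Fix a rational $\varepsilon\in(0,1]$. For $x=(\sigma,\tau,\eta)$ in $X_\varepsilon=[-1,1]^2\times[0,\varepsilon]$, define
$$G(x,y)=\frac{\sigma y_1+\tau y_2}{1+\eta y_3}-\frac{\sigma}{y_4+\eta y_5}. \tag{2}$$
Let $(\Gamma_e,c_e)$ be the arcs of Lemma 9, and choose distinct rationals $r_e\in[1,1+\varepsilon]$. Put
$$Z_e=\Big\{\Big(\frac1{r_e},\frac{c_e}{r_e},\,p,\,r_e,\,r_eq\Big):(p,q)\in\Gamma_e\Big\},\qquad Y_n=\operatorname{conv}\bigcup_eZ_e\subseteq\mathbb R^5 .$$
We identify $Z_e$ with $\Gamma_e$. On $X_\varepsilon\times Y_n$, both denominators in (2) lie in $[1,(1+\varepsilon)^2]\subseteq[1,1+3\varepsilon]$.

**Lemma 10.** *For the kernel (2) on $X_\varepsilon\times Y_n$, we have $\alpha_1=0$, attained at $x=0$. A probability measure $\nu$ is an exact multiplier if and only if it is concentrated on $\bigcup_eZ_e$ and $y_1\nu$ is a circulation.*

*Proof.* On $Z_e$,
$$G=\frac1{r_e}\Big(\frac{\sigma+\tau c_e}{1+\eta p}-\frac{\sigma}{1+\eta q}\Big). \tag{3}$$
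For every $x$, the values of (3) at the two idle arcs have a nonpositive product. Hence $\max_yG(x,y)\ge0$, with equality at $x=0$.

Since $G$ is odd in $(\sigma,\tau)$, a measure $\nu$ is exact if and only if $\int G(x,y)\,d\nu(y)=0$ for all $x$. Taking $x=(1,0,0)$ gives
$$\int\Big(y_1-\frac1{y_4}\Big)d\nu=0. \tag{4}$$
Write $y\in Y_n$ as a convex combination $\sum_ev_ez^e$ with $z^e\in Z_e$. By the strict convexity of $1/r$,
$$y_1=\sum_e\frac{v_e}{r_e}\ \ge\ \frac1{\sum_ev_er_e}=\frac1{y_4},$$
with equality only if a single $v_e$ is nonzero. Thus (4) forces $\nu$ onto $\bigcup_eZ_e$.

Put $\varphi=y_1\nu$. Expanding (3) in powers of $\eta$ gives
$$\int(p^j-q^j)\,d\varphi=0,\qquad\int c\,p^j\,d\varphi=0\qquad(j\ge0).$$
By (F4), these are the equations (1). Conversely, (1) and (3) give $\int G\,d\nu=0$ for all $x$. □

The next lemma lets us dispense with the second ratio. It shows that one ratio plus an affine function can reproduce any finite array of ratios with denominators in $[1,2]$.

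The *join* of polytopes $X_1,\dots,X_J$ is the polytope of all points $(w_j,w_jx_j)_{j\le J}$, where $x_j\in X_j$ and $w$ is a probability vector. It contains disjoint copies of the $X_j$, which we call its *blocks*.

**Lemma 11.** *Let $X$ and $Y$ be the joins of rational polytopes $X_1,\dots,X_J$ and $Y^1,\dots,Y^E$. Let $H$ be a kernel on the unions of the blocks, equal on $X_j\times Y^e$ to a ratio $H_{je}=f_{je}/g_{je}$ with rational coefficients and $1\le g_{je}\le2$. Then one can compute a kernel $G$ on $X\times Y$ with rational coefficients such that:*

- *$G$ is an affine function plus one ratio;*
- *$G$ extends $H$;*
- *$G$ and $H$ have the same $\alpha_N$ and the same $\beta_N$ for $1\le N\le\infty$.*

*Proof.* Write $x=(w_j,w_jx_j)_j$ and $y=(v_e,v_ey^e)_e$. Choose a rational $C\ge\max|H|$ and put
$$\hat g_{je}=3^{j+e}g_{je}(x_j,y^e),\qquad\Lambda=2\cdot3^{J+E},\qquad M=2C\Lambda^2\max(J,E).$$
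Then $1\le\hat g_{je}\le\Lambda$. Moreover, $\hat g_{je}$ increases by at least $1$ when either index increases, whatever its arguments are. Define
$$g=\sum_{j,e}w_jv_e\hat g_{je},\qquad f=\sum_{j,e}w_jv_e\hat g_{je}\big(H_{je}+M(j-e)\big),$$
$$G=\frac fg-M\Big(\sum_jjw_j-\sum_eev_e\Big).$$
Since $\hat g_{je}H_{je}=3^{j+e}f_{je}$, both $f$ and $g$ are biaffine in the coordinates of the joins. Clearly $G=H$ on products of blocks.

Let $y$ lie in the block $Y^e$, and put $\pi_j=w_j\hat g_{je}/g$. Then
$$G(x,y)=\sum_j\pi_jH_{je}+M\sum_jj(\pi_j-w_j).$$
Let $i$ be the first index at which $w_i$ is largest, and put $\rho(x)=x_i\in X_i$. Since $w_i\ge1/J$,
$$\sum_jj(\pi_j-w_j)=\frac1g\sum_{j<j'}w_jw_{j'}(j'-j)(\hat g_{j'e}-\hat g_{je})\ \ge\ \frac{w_i(1-w_i)}{\Lambda}\ \ge\ \frac{1-w_i}{\Lambda J}.$$
On the other hand,
$$\Big|\sum_j\pi_jH_{je}-H_{ie}\Big|\le2C(1-\pi_i)\le2C\Lambda(1-w_i).$$
The choice of $M$ therefore gives
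$$G(x,y)\ge H(\rho(x),y)\qquad\text{whenever } y\text{ lies in a block.} \tag{5}$$
With the roles of the variables exchanged, the term containing $M$ has the opposite sign. Defining $\rho'$ on $Y$ in the same way, we get
$$G(x,y)\le H(x,\rho'(y))\qquad\text{whenever } x\text{ lies in a block.} \tag{6}$$

By (5), a dual feasible pair $(\nu,m)$ for $H$ is dual feasible for $G$. By (6), a dual feasible pair $(\nu,m)$ for $G$ gives the dual feasible pair $(\rho'_*\nu,m)$ for $H$. Here $\rho'$ is a Borel map, and it does not increase the size of a finite support. Thus the values $\beta_N$ agree, and by symmetry so do the values $\alpha_N$. □

**Theorem 12 (Undecidability Theorem).** *Consider any one of the following classes of programs with rational data.*

*(a) $X=[-1,1]^2\times[0,1]$, $G$ is the fixed sum (2) of two ratios, and $Y\subseteq\mathbb R^5$.*

*(b) $X=[-\frac14,\frac14]$, $G$ is the fixed sum (8) of six ratios, and $Y\subseteq\mathbb R^5$.*

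*(c) $X$ has dimension six, and $G$ is an affine function plus one ratio.*

*The following statements hold in each class, even for programs with $\alpha_1=0$ in which the number of vertices of $Y$ is at most a suitable absolute constant.*

*(i) No algorithm that halts on every input can answer "yes" whenever $\beta_N=\alpha_1$ for some finite $N$, and "no" whenever $\beta_\infty<\alpha_1$.*

*(ii) The set of programs with $\beta_\infty=\alpha_1$ is $\Pi^0_1$-complete. In particular, it is not recursively enumerable.*

*(iii) The least $N$ with $\beta_N=\alpha_1$, when it is finite, is not bounded by any computable function of the length of the input.*

*Proof.* In each class we compute from $n$ a program with $\alpha_1=0$ such that
$$\begin{gathered}\beta_\infty=0\iff n\notin\mathcal R;\\ \text{if $U$ accepts $n$ after $T$ steps, then }\ T<\min\{N:\beta_N=0\}<\infty .\end{gathered} \tag{7}$$

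**Class (a).** Apply Lemmas 9 and 10 with $\varepsilon=1$. Every circulation, divided by $y_1$ and normalized, is an exact multiplier with the same support. So (7) holds.

**Class (b).** Keep the polytope $Y_n$ from (a), and put
$$\chi(\eta,s)=\frac{\eta}{1-\eta s}+\frac{\eta}{1+\eta s}=\frac{2\eta}{1-\eta^2s^2},$$
$$G(\eta,y)=y_1\,\chi(\eta,y_3)-\frac1{y_4}\,\chi\Big(\eta,\frac{y_5}{y_4}\Big)+y_2\,\chi(\eta,y_3+2). \tag{8}$$
The middle term is $-\eta/(y_4-\eta y_5)-\eta/(y_4+\eta y_5)$. Both $y_3$ and $y_5/y_4$ lie in $[0,1]$, so (8) is a sum of six ratios. The idle arcs again give $\alpha_1=0$.

The kernel is odd in $\eta$. Hence $\nu$ is exact if and only if all even moments of the signed measure
$$(y_3)_*(y_1\nu)-(y_5/y_4)_*(\nu/y_4)+(y_3+2)_*(y_2\nu)$$
vanish. By (F4), this means that the measure is zero. Its first two terms live on $[0,1]$ and its last term on $[2,3]$, so these two parts vanish separately.

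Taking the total mass of the first part gives (4), so $\nu$ is concentrated on $\bigcup_eZ_e$. The vanishing of the two parts is then (1) for $y_1\nu$. Thus the exact multipliers are the same as in (a).

**Class (c).** For the blocks of $Y$, take the arcs $\Gamma_e$ and one additional interval $[0,1]$ with coordinate $s$. For the blocks of $X$, take the two boxes below. Their join has dimension $3+2+1=6$. Define $H$ by the following table.

| block of $X$ | on $\Gamma_e$ | on $[0,1]$ |
|---|---|---|
| $(\sigma,\tau,\eta)\in[-1,1]^2\times[0,1]$ | $(\sigma+\tau c_e)/(1+\eta p)$ | $-\sigma/(1+\eta s)$ |
| $(\sigma,\eta)\in[-1,1]\times[0,1]$ | $\sigma/(1+\eta q)$ | $-\sigma/(1+\eta s)$ |

If $\sigma\le0$, then $H\ge0$ on the additional interval. If $\sigma\ge0$, then $H\ge0$ on an idle arc. Also, $H$ vanishes identically at the origin of either box. Hence $\alpha_1=0$.

Write a probability measure on the blocks as $\varphi+\psi$, with $\varphi$ on the arcs and $\psi$ on the additional interval. By oddness and (F4), it is an exact multiplier if and only if
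$$p_*\varphi=\psi=q_*\varphi,\qquad p_*(c\varphi)=0 .$$
This says that $\varphi$ is a circulation of mass $\frac12$ and that $\psi=p_*\varphi$. Lemma 9 gives (7) for $H$, and Lemma 11 transfers it to a kernel of class (c).

**Consequences of (7).** An algorithm as in (i) would decide a set that contains $\mathcal A$ and avoids $\mathcal R$, contrary to (F1).

By Theorem 7, the programs with a positive gap are recursively enumerable. By (7), the complete set $\mathcal R$ reduces to them. This proves (ii).

A computable bound in (iii) would bound the running time of $U$ on accepted inputs. Then $\mathcal A$ would be decidable, again contrary to (F1). □

The kernels in (a) and (c) have the form $\lambda^TL$ for any prescribed weight $\lambda$ with two nonzero entries. In (c), the affine term cannot be removed, by Special Case 1. The denominator cannot be removed either, because a biaffine kernel has a saddle point.

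**Corollary 13.** *Suppose that an algorithm checks finite certificates and accepts only certificates of programs with $\beta_\infty=\alpha_1$. Then each class in Theorem 12 contains infinitely many programs with $\beta_\infty=\alpha_1$ that have no accepted certificate.*

*Proof.* The programs with an accepted certificate form a recursively enumerable set. Adding finitely many programs preserves this property, so Theorem 12(ii) applies. □

## 6. UNDECIDABILITY OVER CONES

We now show that Theorem 8 extends to no other cone, and that the programs for which it fails cannot be recognized.

**Theorem 14 (Dichotomy Theorem).** *Let $K\subseteq\mathbb R^k$ be a proper cone that is not an orthant, and let $B$ be as in Section 2. There exist a box $X'\subseteq\mathbb R^4$, a fixed vector $L$ of $k$ ratios, a vector $\bar l$, and a computable sequence of rational polytopes $Y_n'\subseteq\mathbb R^6$ with a bounded number of vertices, such that the following hold for (VP) and (VD) on $X'\times Y_n'$.*

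*(i) The point $(0,\bar l)$ is an efficient solution of (VP) for every $n$.*

*(ii) Strong duality holds at $(0,\bar l)$ if and only if $n\notin\mathcal R$. Hence this property is undecidable, and is not even recursively enumerable.*

*(iii) If $U$ accepts $n$ after $T$ steps, the value $m=\bar l$ is attained with finitely supported measures. Every family attaining it contains a measure with more than $T$ atoms.*

*If $K$ is a rational polyhedral cone, then $L$ and $\bar l$ can be taken rational.*

*Proof.* **Choice of the constants.** The cone $K^*$ is the closed convex hull of its exposed rays [16, Section 18]. Suppose that all these rays lie on coordinate axes. Since $K^*$ is proper, it is then generated by exactly one half of each axis, and $K$ is an orthant. This is excluded, so some $a\in B$ spans an exposed ray and has two nonzero coordinates. We may assume that $a_1a_2\ne0$.

Because the ray is exposed, there is $\bar l\in K$ with
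$$a^T\bar l=0,\qquad b^T\bar l>0\quad\forall\,b\in B\setminus\{a\}.$$
The extreme rays of $K$ span $\mathbb R^k$, so one of them has a generator $\kappa$ with $a^T\kappa>0$. Put
$$\xi=\bar l-\kappa,\qquad\gamma=\min_{b\in B}b^T(\bar l+\kappa)>0 .$$
Then $a^T\xi=-a^T\kappa\le-\gamma$. Fix a rational $\varepsilon\in(0,1]$ with $3\varepsilon\|\xi\|\le\gamma/2$. None of these choices depends on $n$. For a rational polyhedral cone, $a$, $\bar l$ and $\kappa$ can be taken rational.

**The program.** Let $G$, $X_\varepsilon$ and $Y_n$ be as in Lemma 10. Put
$$X'=X_\varepsilon\times[0,1],\qquad Y'_n=\operatorname{conv}\big((Y_n\times\{0\})\cup\{y^*\}\big),\qquad y^*=(0,0,0,1,0,1).$$
Denote the coordinates of $X'$ by $(\sigma,\tau,\eta,t)$ and those of $Y_n'$ by $(y_1,\dots,y_5,w)$. Define
$$g_1=1+\eta y_3,\qquad g_2=y_4+\eta y_5,\qquad g_i=1\ \ (i\ge3),\qquad D=\operatorname{diag}(1/g_i),$$
$$h=\Big(\frac{\sigma y_1+\tau y_2}{a_1},\ -\frac{\sigma(1-w)}{a_2},\ 0,\dots,0\Big),\qquad L=D\big(h+(w-t)\xi\big).$$

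Each $g_i$ equals $1$ at $y^*$ and lies in $[1,1+3\varepsilon]$ when $w=0$. Therefore $1\le g_i\le1+3\varepsilon(1-w)$ on $X'\times Y_n'$. In particular, every component of $L$ is a ratio, and
$$\|D\xi\|\le\|\xi\|,\qquad\|D\xi-\xi\|\le(1-w)\gamma/2 . \tag{9}$$

We record three properties of $L$. When $w=0$, we have $a^TL=G-t\,a^TD\xi$. So (9) gives
$$G+t\gamma/2\ \le\ a^TL\ \le\ G+t\|\xi\|\qquad(w=0). \tag{10}$$
At the additional vertex,
$$L(x,y^*)=(1-t)\xi. \tag{11}$$
Finally, let $\sigma=\tau=t=0$, with $\eta$ arbitrary, so that $L=wD\xi$. For $b\in B$, put
$$S_b(w)=(1-w)\,b^T\bar l+w\,b^T\kappa .$$
Then $S_b(w)\ge w(1-w)\gamma$, and (9) gives
$$b^T(\bar l-L)\ \ge\ S_b(w)-w(1-w)\gamma/2\ \ge\ \tfrac12S_b(w)\ \ge\ 0 . \tag{12}$$

**Efficiency.** By (12), the point $(0,\bar l)$ is feasible. Let $(x,l)$ be feasible with $\bar l-l\in K$. By (10) and Lemma 10,
$$0\ \ge\ a^Tl\ \ge\ \max_{Y_n}G+t\gamma/2\ \ge\ t\gamma/2 .$$
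Hence $t=0$ and $a^Tl=0$. By (11), $l-\xi\in K$. Thus
$$\kappa=(\bar l-l)+(l-\xi)$$
is a sum of two elements of $K$. Since $\kappa$ is extreme, $\bar l-l$ is a multiple of $\kappa$. But $a^T(\bar l-l)=0$ and $a^T\kappa>0$, so $l=\bar l$. This proves (i).

**CLAIM:** *A continuous family $(\nu_b)$ is feasible for (VD) with $m=\bar l$ if and only if $\nu_a$ is concentrated on $Y_n\times\{0\}$ and is an exact multiplier for $G$.*

If $\nu_a$ has this form, then (10) gives $\int a^T(L-\bar l)\,d\nu_a\ge0$ for all $x\in X'$. So the family is feasible.

Suppose that $\nu_a$ does not have this form. We choose a point $(\sigma,\tau,\eta,t)\in X'$ with $t>0$ as follows.

- If $\nu_a$ is concentrated on $\{w=0\}$, choose $(\sigma,\tau,\eta)$ with $\int G\,d\nu_a<0$. Then choose $t>0$ so small that $\int G\,d\nu_a+t\|\xi\|<0$.
- Otherwise, choose $(0,0,0,1)$.

For $s\in[0,1]$, put $x_s=(s\sigma,s\tau,\eta,st)\in X'$. The denominators do not depend on $s$, so
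$$\int b^T\big(L(x_s,y)-\bar l\big)\,d\nu_b=A_0(b)+sA_1(b),$$
where $A_0$ and $A_1$ are continuous on $B$. By (12), $A_0\le0$, and $A_0(b)=0$ implies that $S_b(w)=0$ almost everywhere for $\nu_b$. We show that $A_1(b)<0$ at every zero $b$ of $A_0$.

- If $b=a$, then $w=0$ almost everywhere, because $a^T\kappa>0$. By (10) and our choice of the point, $A_1(a)\le\int G\,d\nu_a+t\|\xi\|<0$.
- If $b\ne a$, then $b^T\bar l>0$. Hence $\nu_b=\delta_{y^*}$ and $b^T\kappa=0$. By (11), $A_1(b)=-t\,b^T\xi=-t\,b^T\bar l<0$.

It follows that $A_0$ is bounded above by a negative constant on the compact set $\{b\in B:A_1(b)\ge0\}$. On the rest of $B$, we have $A_0\le0$ and $A_1<0$. Therefore $A_0+sA_1<0$ on all of $B$ for small $s>0$, and the constraint of (VD) fails at $x_s$. This proves the claim.

Every exact multiplier $\nu$ gives the continuous family $\nu_b\equiv\nu$. Statements (ii) and (iii) now follow from the claim and Lemmas 9 and 10. □

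**Remark 15.** When $n\notin\mathcal R$, the proof certifies $\bar l$ with the single weight $a$ and a single measure. When $n\in\mathcal R$, it excludes every continuous family. Statement (ii) therefore also holds for the linearly scalarized dual, in which one weight $b\in B$ and one measure are chosen, and for any dual whose set of feasible values lies between that one and the set for (VD).

**Remark 16.** Theorems 12 and 14 concern exact equality in duals whose number of atoms is not bounded in advance. For rational data, each pair (SP$_N$), (SD$_N$) of a fixed finite order is decidable by (F2), and the Lagrangian gap can be approximated by Theorem 7. We do not know whether its vanishing is decidable for a sum of two ratios in one or two decision variables.
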